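\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\Dmin}{\Delta_{\preceq}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\covers}{\mathrm{covers}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}

\title{The Number of Failed Tests in Diagnosis from First Principles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the general theory of diagnosis of Grastien, Haslum and Thi\'ebaux, the
minimal diagnosis is computed by tests, each of which either returns a candidate
or fails. A failed test is a proof of inconsistency and can cost much more than
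a successful one. Their preferred-last strategy fails only once but may need
exponentially many tests, while its refinement needs few tests but fails once
for every minimal candidate. We ask how the two kinds of test trade off when the
problem is accessed only through tests and the solver may return any candidate.
In every finite hypothesis space, the answer is governed by the length $L_N$ of
the longest chain of upward-closed sets that have at most $N$ minimal elements
each. If there are at most $N$ minimal candidates and $r$ failures are allowed,
the total budget of tests required lies between $rL_N^{1/r}/e$ and
$3rNL_N^{1/r}$. For sets over $n$ faults, it follows that a strategy with
output-polynomially many tests fails $\Omega(n/\log n)$ times in the worst case,
and that $O(n/\log n)$ failures suffice however many minimal candidates there
are. We obtain similar tight bounds for multisets and sequences of bounded size.
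In these three spaces, the bounds are attained by coverage tests of
output-polynomial size, if the time spent choosing the tests is not counted. For
sets, the bound is also attained in randomised output-polynomial time by tests
that use parity constraints.
\end{abstract}

\section{Introduction}

Model-based diagnosis explains an observation by finding the hypotheses that are
consistent with it and with a model of the system
\citep{reiter87,dekleer87}. \citet{ght23} have given this approach a form that
applies to any kind of system and to any well partially ordered space of
hypotheses, such as sets, multisets or sequences of faults. In their theory, an
exploration strategy submits sets of hypotheses to a test solver. The solver
returns a diagnosis candidate from the set, or reports that the test has failed
because the set contains none.

The two outcomes call for different work. A test succeeds as soon as one
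behaviour is found, whereas it fails only when all behaviours have been ruled
out. Grastien et al.\ meet this asymmetry in their experiments with heuristic
search: on some instances their preferred-last strategy (PLS) had already found
the whole minimal diagnosis, and ran out of time on the one test that had to
fail. Their strategies also differ greatly in how often they fail. PLS fails
exactly once, but it can visit the entire hypothesis space when there is a
single minimal candidate. Its refinement PLS+r avoids this, at the price of
$N+1$ failures when there are $N$ minimal candidates, and $N$ may be exponential
in the number of faults.

This raises the question that we answer here. \emph{How many tests must fail if
the total number of tests is to stay reasonable?} For sets over $n$ faults, the
best bound that we know of for a strategy with output-polynomially many tests is
$O(\min(N+1,n))$, the second term coming from enumeration by cardinality
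\citep{liffiton08}. We know of no earlier lower bound.

Our main result describes the trade-off in every finite hypothesis space by one
order-theoretic quantity. An \emph{$N$-ladder} is a strictly increasing chain of
upward-closed sets, each with at most $N$ minimal elements, and $L_N$ is the
length of the longest one. If there are at most $N$ minimal candidates and $r$
tests may fail, then the least sufficient number $s$ of successful tests
satisfies
\[
  \frac{r}{e}\,L_N^{1/r}\ \le\ r+s\ \le\ 3rN\,L_N^{1/r}.
\]
The lower bound allows arbitrary tests and holds for weak-fault models. The
upper bound uses only coverage tests and holds for all models. A strategy that
is not told $N$ meets the same upper bound with constant factors more failures
and successes. No ladder is longer than the size of the space, so a logarithmic
number of failures certifies any number of minimal candidates, with
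output-polynomially many tests.

We then determine the order of magnitude of the number of failures that
output-polynomial strategies need in the usual spaces. It is $n/\log n$ for sets
over $n$ faults, and $\ell\log n/\log(n+\ell)$ for sequences of at most $\ell$
occurrences of $n\ge2$ faults. For sets we also find the dependence on $N$,
which shows that PLS+r is optimal within a constant factor for
$N\le n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.

The strategy behind the main result may use tests that take exponentially many
properties to write down. We therefore give a second strategy which, in these
spaces, reaches the optimal worst-case order of failures with coverage tests of
output-polynomial size. We do not bound the time that either strategy takes to
choose its tests. For sets of faults we give a third, randomised, strategy that
does run in output-polynomial time, with tests suited to a SAT solver.

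Section~\ref{sec:examples} illustrates the trade-off and
Section~\ref{sec:problem} defines it. Section~\ref{sec:ladders} introduces
ladders and proves the lower bound. Section~\ref{sec:strategies} presents the
strategies, and Section~\ref{sec:settings} applies them to particular spaces.
Earlier work is discussed in Section~\ref{sec:related}. The SAT-based strategy
follows in Section~\ref{sec:sat}, and open questions in
Section~\ref{sec:conclusion}.

\section{Motivating Examples}
\label{sec:examples}

\subsection{One Repeated Fault}

Suppose that a single fault has occurred fewer than $m$ times, and that we want
the least number of occurrences consistent with the observation. PLS repeatedly
asks for fewer occurrences than in the best candidate so far. It fails once, but
a solver that always returns the largest admissible number makes it succeed up
to $m$ times. If we first ask for improvements of at least $\sqrt m$, and switch
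to PLS when that fails, two failures and $O(\sqrt m)$ successes are enough. With
$r$ step sizes, we get $r$ failures and $O(rm^{1/r})$ successes. This is the
classical puzzle of dropping $r$ jars from a ladder with $m$ rungs
\citep[Chapter~2]{kleinberg06}, in which a failed test is a broken jar.

\subsection{Sets of Faults}

Now let the hypotheses be the subsets of $n$ faults. We can enumerate the
uncovered candidates of cardinality $0$, then $1$, and so on. Every candidate
returned is minimal, so there are $N$ successes and $n+1$ failures. Treating $c$
cardinalities at a time divides the number of failures by $c$. However, when
every hypothesis is a candidate, the solver may then return all
$\binom{n}{c-1}$ sets of cardinality $c-1$ before it returns the empty set. This
method therefore saves only a constant factor while it remains polynomial.

The first example might suggest that the height $n$ of the space plays the role
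of the number of rungs, so that binary search would need about $\log n$
failures. We shall see that this is right only when there is one minimal
candidate. With up to $n$ minimal candidates, the relevant ladder has $2^n$
rungs.

\section{The Cost of a Diagnosis}
\label{sec:problem}

\subsection{Hypotheses and Tests}

We follow the terminology of \citet{ght23}. A \emph{hypothesis space} is a set
$\HH$ with a partial order $\preceq$ and a least element $h_0$. Unless stated
otherwise, $\HH$ is finite and has at least two elements. If $h\preceq h'$, then
$h$ is an \emph{ancestor} of $h'$ and $h'$ a \emph{descendant} of $h$. The
\emph{children} of $h$ are its minimal strict descendants. The \emph{depth} of
$h$ is the largest number of steps in a strictly increasing sequence from $h_0$
to $h$. We write $\lambda$ for the number of distinct depths, which are thus
$0,\dots,\lambda-1$, and $d$ for the largest number of children of a hypothesis.
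Logarithms are to base two unless a base is shown.

For $X\subseteq\HH$, let $\min X$ be its set of minimal elements and $\up X$ the
set of descendants of its elements. We say that $X$ \emph{covers} the elements
and the subsets of $\up X$. An \emph{upset} is a set $U$ with $U=\up U$. It is
\emph{$K$-generated} if $|\min U|\le K$.

A model and an observation determine the \emph{diagnosis}
$\Delta\subseteq\HH$, whose elements are the \emph{candidates}. Any subset of
$\HH$ can arise in this way, and weak-fault models give upsets. The goal is to
compute the \emph{minimal diagnosis} $\Dmin=\min\Delta$.

A \emph{test} is a set $X\subseteq\HH$. If $X\cap\Delta$ is empty, the test
\emph{fails}. Otherwise it \emph{succeeds}, and the solver returns an element of
$X\cap\Delta$ of its own choosing. The \emph{coverage test} $\covers(Y)$ is the
test of $\HH\setminus\up Y$, and it fails exactly when $Y$ covers $\Delta$. It
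is represented by one property, ``not a descendant of $y$'', for each $y\in Y$,
so we call $|Y|$ its \emph{size}. Every set that is closed under taking
ancestors is a coverage test.

\subsection{Budgets}

A \emph{strategy} knows $\HH$, learns about $\Delta$ only from the results of
the tests that it chooses, and finally returns a set of hypotheses. Strategies
are deterministic unless we say otherwise.

\begin{defi}[Budget]
A strategy \emph{solves $\Delta$ within budget $(r,s)$} if, whatever choices the
solver makes, it returns $\Dmin$ after at most $r$ failed and at most $s$
successful tests.
\end{defi}

For example, PLS asks $\covers(S)$ for the set $S$ of candidates found so far,
until this test fails. It solves every $\Delta$ within budget $(1,|\HH|)$. PLS+r
replaces each new candidate by a strictly preferred one for as long as possible.
It solves $\Delta$ within budget $(|\Dmin|+1,\lambda|\Dmin|)$.

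\section{Ladders}
\label{sec:ladders}

\subsection{Definition and Lower Bound}

\begin{defi}[Ladder]
A \emph{$K$-ladder} of length $m$ is a chain
$U_0\subsetneq U_1\subsetneq\dots\subsetneq U_m$ of $K$-generated upsets, where
$U_0$ may be empty. We write $L_K$ for the largest length of a $K$-ladder
in~$\HH$.
\end{defi}

Thus $L_0=0$, $L_1=\lambda$, and $L_K\le L_{K+1}\le|\HH|$. Ladders matter
because, on a ladder, the solver can choose its candidates so that they reveal
nothing beyond the success of the test.

\begin{theo}\label{theo:lower}
If a strategy solves every $N$-generated upset $\Delta$ within budget $(r,s)$,
then
\[
  L_N+1\ \le\ \binom{r+s}{r}\ \le\ (s+1)^r .
\]
If a randomised strategy does so with probability at least $p$, for each such
$\Delta$ and each solver, then $p(L_N+1)\le\binom{r+s}{r}$.
\end{theo}

\begin{proof}
Fix an $N$-ladder $U_0\subsetneq\dots\subsetneq U_L$ with $L=L_N$. For every set
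$X$ that meets $U_L$, take the least $i$ such that $X$ meets $U_i$, and fix an
element $e(X)\in X\cap U_i$. If $\Delta=U_j$ and the test $X$ succeeds, then
$i\le j$, so $e(X)$ is a candidate. Let the solver return it.

Since $e(X)$ does not depend on $j$, a run of a deterministic strategy is
determined by its sequence of successes and failures. Consider the indices $j$
for which the run returns $\min U_j$ within the budget. These outputs are
distinct, so the sequences are distinct and none is a prefix of another. Extend
each to a sequence with exactly $r$ failures and $s$ successes. The extended
sequences are still distinct, so there are at most $\binom{r+s}{r}$ such
indices. Moreover $\binom{r+s}{r}=\prod_{i=1}^r(s+i)/i\le(s+1)^r$.

For a randomised strategy, averaging gives a value of the random choices for
which at least $p(L+1)$ indices are solved within the budget, and the same count
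applies.
\end{proof}

\subsection{The Length of Ladders}

Ladders with few generators are short in a shallow space.

\begin{lemm}\label{lemm:short}
$L_N<\binom{\lambda+N}{N}$.
\end{lemm}

\begin{proof}
Define the profile of an upset $U$ as $(a_0,\dots,a_{\lambda-1})$, where $a_i$
counts the elements of $\min U$ of depth $i$. Let $U\subsetneq V$, and let $i$
be the least depth at which $\min U$ and $\min V$ differ. If some $u\in\min U$
of depth $i$ were not in $\min V$, it would have a strict ancestor in $\min V$.
That ancestor has smaller depth, so it would also belong to $\min U$, which is
impossible. Hence the profile of $V$ is lexicographically larger than that of
$U$. The $N$-generated upsets have at most $\binom{\lambda+N}{N}$ profiles.
\end{proof}

On the other hand, if hypotheses have few children, then a modest number of
generators is enough for a ladder to pass through the whole space one hypothesis
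at a time. The proof visits the largest branch first, as in the register
allocation method of \citet{sethi70}.

\begin{lemm}\label{lemm:long}
If $N\ge1+d\log|\HH|$, then $L_N=|\HH|$.
\end{lemm}

\begin{proof}
We prove the following claim by induction on $m$. Let $U$ be an upset, let
$x\notin U$, and let $R=\up x\setminus U$ have $m$ elements. Then $R$ can be
listed so that, for every prefix $P$ of the list, $U\cup P$ is an upset and
$|\min P|\le1+d\log m$. The lemma is the case $U=\emptyset$, $x=h_0$.

Put $U^0=U$. While some child of $x$ is outside $U^{j-1}$, choose such a child
$c_j$ for which $R_j=\up c_j\setminus U^{j-1}$ is largest, and put
$U^j=U^{j-1}\cup R_j$. This gives at most $d$ sets $R_j$, and they partition
$R\setminus\{x\}$. By the greedy choice their sizes do not increase, so
$|R_j|\le(m-1)/j$. List $R_1,R_2,\dots$ in turn, each by the induction
hypothesis, and list $x$ last.

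Every prefix forms an upset together with $U$. Consider a prefix that ends
inside $R_j$. Its minimal elements are among $c_1,\dots,c_{j-1}$ and the minimal
elements of its part in $R_j$. Their number is at most
$(j-1)+1+d\log(m/j)\le1+d\log m$, because $j-1\le d\log j$ for $1\le j\le d$.
The full list has the single minimal element $x$.
\end{proof}

\section{Diagnosis Strategies}
\label{sec:strategies}

We first give a strategy that matches Theorem~\ref{theo:lower} when a bound on
the number of minimal candidates is known. We then remove this assumption.
Finally, we give a strategy whose tests are small.

\subsection{The Ladder Strategy}

The ladder strategy (LS) has a parameter $K$. It maintains a set $S$ of at most
$K$ pairwise incomparable candidates, and measures a hypothesis by the number of
rungs that would be climbed if it were returned.

\begin{defi}[Gain]
The \emph{gain} of $h$, written $\gain(h,S)$, is the largest length of a
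$K$-ladder that starts at $\up S$ and is contained in $\up S\cup\up h$.
\end{defi}

\begin{lemm}\label{lemm:replace}
If $\gain(h,S)\ge1$, then $\up S\cup\up h$ is $K$-generated, and every ladder
that attains the gain ends at $\up S\cup\up h$.
\end{lemm}

\begin{proof}
Let $V$ be the last set of such a ladder. Since $V\ne\up S$, some $v\in\min V$
is outside $\up S$, and so $h\preceq v$. Then $\up S\cup\up h=V\cup\up h$ is
generated by $\min V$ with $v$ replaced by $h$. If it were different from $V$,
the ladder could be extended.
\end{proof}

The strategy asks for candidates of large gain, and lowers its demand after each
failure. One failure bounds the gains of all minimal candidates at once. We need
this to bound the length of every ladder that remains to be climbed, although
such a ladder may move towards many minimal candidates together. The next lemma
provides the bound under a side condition. Call $S$ \emph{separated} if no
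candidate is an ancestor of two distinct elements of $S$.

\begin{lemm}\label{lemm:split}
Let $S$ be a separated set of at most $K$ pairwise incomparable candidates.
Every $K$-ladder that starts at $\up S$ and is contained in $\up\Delta$ has
length at most $\sum_{x\in\Dmin}\gain(x,S)$.
\end{lemm}

\begin{proof}
The case $\Delta=\emptyset$ is trivial. Otherwise, let the ladder be
$\up S=V_0\subsetneq\dots\subsetneq V_m$. Put $G_i=\min V_i$ for $i\le m$, and
$G_{m+1}=\Dmin$. Each $G_{i+1}$ covers $G_i$, so we can choose maps
$\pi_i:G_i\to G_{i+1}$ with $\pi_i(v)\preceq v$. For $x\in\Dmin$ and $i\le m$,
define
\[
  G_i^x=\{v\in G_i\mid \pi_m(\cdots\pi_i(v)\cdots)=x\},
  \qquad V_i^x=\up S\cup\up G_i^x .
\]
For $i<m$, the map $\pi_i$ sends $G_i^x$ into $G_{i+1}^x$. Hence
\[
  \up S=V_0^x\subseteq V_1^x\subseteq\dots\subseteq V_m^x
  \subseteq\up S\cup\up x .
\]

We claim that each $V_i^x$ is $K$-generated. It is generated by $G_i^x\cup A$,
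where $A=S\setminus\up G_i^x$. Every element of $A$ lies in $V_i$, so it has an
ancestor in $G_i\setminus G_i^x$. Two elements of $A$ cannot share such an
ancestor: it lies in $\up\Delta$, so some candidate would be an ancestor of
both, whereas $S$ is separated. Therefore $|G_i^x|+|A|\le|G_i|\le K$.

It follows that at most $\gain(x,S)$ of the inclusions
$V_i^x\subseteq V_{i+1}^x$ are strict. Since $V_i=\bigcup_xV_i^x$, each of the
$m$ steps of the ladder is strict for at least one $x$.
\end{proof}

Separation costs no extra failure, because we can include in every test the
hypotheses that would violate it. This gives Algorithm~\ref{algo:ls}. Both parts
of its test set are closed under taking ancestors, so all its tests are coverage
tests.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE {\bf Input}: integers $K\ge0$ and $r\ge1$, a real $T\ge1$ with
  $T^r\ge L_K$
\STATE $S:=\emptyset$
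\FOR{$j=1,\dots,r$}
  \REPEAT
    \STATE Test $\{h\mid\gain(h,S)\ge T^{r-j}\}\cup
      \{h\mid h\text{ is an ancestor of two elements of }S\}$
    \STATE If a candidate $\delta$ is returned, $S:=\min(S\cup\{\delta\})$
  \UNTIL{the test fails}
\ENDFOR
\RETURN $S$
\end{algorithmic}
\caption{The ladder strategy, LS$(K,r,T)$.}
\label{algo:ls}
\end{algorithm}

\begin{theo}\label{theo:ls}
Let $\Delta$ be any diagnosis and let $N=|\Dmin|$. Then LS$(K,r,T)$ returns a
set of pairwise incomparable candidates after $r$ failed and at most $2rNT$
successful tests. If $N\le K$, this set is $\Dmin$.
\end{theo}

\begin{proof}
If $N=0$, all tests fail and the result is correct, so assume $N\ge1$. Call the
$j$th iteration of the outer loop \emph{phase $j$}. Call a success in phase $j$
a \emph{climb} if $\gain(\delta,S)\ge T^{r-j}$, and a \emph{merge} otherwise.

A climb increases $|S|$ by at most one, and keeps $|S|\le K$ by
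Lemma~\ref{lemm:replace}. In a merge, $\delta$ is an ancestor of two
incomparable minimal elements of $\up S$. It is therefore outside $\up S$, and
it replaces both. A merge thus enlarges $\up S$ and decreases $|S|$. In
particular, there are never more merges than climbs.

Take the successive values of $\up S$ during phase $j$, and insert at each climb
a ladder that attains the gain. By Lemma~\ref{lemm:replace}, the result is a
$K$-ladder contained in $\up\Delta$, with at least $T^{r-j}$ steps for each
climb. In phase $1$, its length is at most $L_K\le T^r$, so there are at most
$T$ climbs. At the start of phase $j>1$, the test that has just failed shows
that $S$ is separated and that every candidate has gain less than $T^{r-j+1}$.
By Lemma~\ref{lemm:split}, the ladder has length at most $NT^{r-j+1}$, so there
are at most $NT$ climbs. This proves termination and the bound on successes.

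After the last failure, $S$ is separated and every candidate has gain $0$.
Suppose that $N\le K$ and $\up S\ne\up\Delta$. Then $\up S\subsetneq\up\Delta$
is a $K$-ladder of length one, which contradicts Lemma~\ref{lemm:split}. Hence
$\up S=\up\Delta$, that is, $S=\Dmin$.
\end{proof}

We can now state the trade-off.

\begin{theo}\label{theo:main}
Let $\HH$ be a finite hypothesis space and let $N,r\ge1$. Let $s$ be the least
number such that some strategy solves, within budget $(r,s)$, every diagnosis
with at most $N$ minimal candidates. Then
\[
  \frac re\,L_N^{1/r}\ \le\ r+s\ \le\ 3rN\,L_N^{1/r}.
\]
\end{theo}

\begin{proof}
The lower bound follows from Theorem~\ref{theo:lower} and
$\binom{r+s}{r}\le(e(r+s)/r)^r$. The upper bound is Theorem~\ref{theo:ls} with
$K=N$ and $T=L_N^{1/r}$.
\end{proof}

\subsection{An Unknown Number of Minimal Candidates}

The number of successes in Theorem~\ref{theo:ls} depends on the true number of
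minimal candidates, even if $K$ is much larger. Taking $K=|\HH|$ gives a
strategy that needs no advance knowledge.

\begin{coro}\label{coro:size}
For every $r\ge1$, one strategy solves every diagnosis $\Delta$ within budget
$(r,\,2r|\Dmin|\,|\HH|^{1/r})$.
\end{coro}

A strategy can also benefit from a small minimal diagnosis without being told
about it.

\begin{theo}\label{theo:unknown}
For every $T\ge2$, one strategy solves every diagnosis $\Delta$ within budget
$(4\rho,\,12\rho NT)$, where $N=|\Dmin|$ and $\rho$ is the least positive
integer with $T^\rho\ge L_N$.
\end{theo}

\begin{proof}
For $t=1,2,4,\dots$, let $K_t$ be the largest $K\le|\HH|$ with $L_K\le T^t$. Run
LS$(K_t,t,T)$ and test $\covers(S)$ on its result. If this test fails, return
$S$. Otherwise continue with the next value of $t$.

A set of pairwise incomparable candidates that covers $\Delta$ is $\Dmin$, so
the output is correct. If $t\ge\rho$, then $K_t\ge N$ and the strategy stops by
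Theorem~\ref{theo:ls}. The last value of $t$ is thus less than $2\rho$, and the
values of $t$ sum to less than $4\rho$. Only one of the added coverage tests
fails, which gives at most $4\rho$ failures. There is no success if $N=0$.
Otherwise, each $t$ accounts for at most $2tNT+1\le3tNT$ successes.
\end{proof}

\subsection{The Compact Strategy}

A test of LS may have exponential size. Even the sets of fewer than $c$ faults
form a coverage test of size $\binom nc$. The compact strategy (CS) uses small
tests only.

Given a set $S$ of candidates, define the \emph{weight} of $h$ as
$w(h)=|\up h\setminus\up S|$. Given a threshold $\theta\ge1$, call $h$
\emph{heavy} if $w(h)\ge\theta$, and \emph{light} otherwise. We would like to
test exactly the heavy hypotheses, but we may be unable to exclude all the light
ones with a short list. CS therefore records the light candidates that it
receives in a set $D$, and uses them to guess what should be excluded. If $D$
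cannot be covered by a few light hypotheses, the guesses have to include heavy
ones, and a failure no longer shows that all candidates are light. The guesses
are arranged so that such a failure shows instead that the minimal diagnosis is
large, which permits longer lists from then on.

For $0\le k\le\lambda$ and a positive integer $b$, let
\begin{align*}
  \calF_k&=\{h\in\HH\mid h\text{ is light or has depth at least }k\},\\
  \calV_k&=\{Z\subseteq\calF_k\mid |Z|\le b\text{ and }Z\text{ covers }D\}.
\end{align*}
Each $\calF_k$ is an upset that contains $\up S$. The set $\calF_\lambda$
consists of the light hypotheses, and $\calF_0=\HH$. In particular $\calV_0$ is
not empty, since it contains $\{h_0\}$. The guesses come from the following
standard form of the halving method \citep{littlestone88,bshouty96}.

\begin{lemm}\label{lemm:halving}
Let $\calV$ be a non-empty family of subsets of $\HH$. There is a union $Y$ of
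at most $\log|\HH|+1$ members of $\calV$ such that every hypothesis not covered
by $Y$ is covered by fewer than half of the members of $\calV$.
\end{lemm}

\begin{proof}
Let $P$ be the set of hypotheses covered by at least half of the members. By
averaging, for every $P'\subseteq P$, some member covers at least half of $P'$.
Choosing such members repeatedly covers $P$ in at most
$\lfloor\log|\HH|\rfloor+1$ steps.
\end{proof}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE {\bf Input}: an integer $T\ge2$; let $\rho=\lceil\log_T|\HH|\rceil$
\STATE $S:=\emptyset$; $D:=\emptyset$; $b:=1$; $\theta:=T^{\rho-1}$
\WHILE{$\theta\ge1$}
  \STATE Let $k$ be the largest index with $\calV_k\ne\emptyset$
  \STATE Let $Y$ be given by Lemma~\ref{lemm:halving} for $\calV_k$
  \STATE Obtain $Y'$ from $Y$ by replacing each heavy element by its children
  \STATE Test $\covers(S\cup Y')$
  \IF{a light candidate $\delta$ is returned}
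    \STATE $D:=D\cup\{\delta\}$
  \ELSIF{a heavy candidate $\delta$ is returned}
    \STATE $S:=S\cup\{\delta\}$; $D:=\emptyset$
  \ELSIF{the test fails and $k=\lambda$}
    \STATE $\theta:=\theta/T$; $D:=\emptyset$
  \ELSE
    \STATE $b:=bT$; $D:=\emptyset$
  \ENDIF
\ENDWHILE
\RETURN $\min S$
\end{algorithmic}
\caption{The compact strategy, CS$(T)$.}
\label{algo:cs}
\end{algorithm}

\begin{theo}\label{theo:cs}
Let $\Delta$ be any diagnosis, let $N=\max(1,|\Dmin|)$ and let
$\rho=\lceil\log_T|\HH|\rceil$. Then CS$(T)$ returns $\Dmin$ after at most
$2\rho$ failed tests and $O(\rho\lambda N^2T^2\log|\HH|)$ successful tests. All
its tests are coverage tests of size $O(dNT\log|\HH|)$.
\end{theo}

\begin{proof}
We consider the four outcomes of a test in turn.

i) \emph{Failure with $k=\lambda$.} All elements of $Y$ are light, so $Y'=Y$.
The failure shows that every candidate is light. This outcome occurs at most
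$\rho$ times, once for each of $\theta=T^{\rho-1},\dots,1$. When $\theta=1$, it
means that $\Delta\subseteq\up S$. Since $S\subseteq\Delta$, the set returned is
then $\Dmin$.

ii) \emph{Failure with $k<\lambda$.} A heavy element of $Y$ has depth at least
$k$, so its children have depth at least $k+1$. Hence
$Y'\subseteq\calF_{k+1}$, and the failure gives $\Dmin\subseteq\calF_{k+1}$. Now
$\Dmin$ covers $D$, because $D\subseteq\Delta$, while $\calV_{k+1}$ is empty.
Therefore $|\Dmin|>b$. At the $i$th failure of this kind we thus have
$T^{i-1}<|\Dmin|\le T^\rho$. So there are at most $\rho$ of them, and $b\le NT$
at all times.

iii) \emph{A heavy candidate.} When $\theta$ receives a value, every candidate
has weight at most $T\theta$. This holds initially because $T^\rho\ge|\HH|$, and
later by i). At that moment $|\up\Delta\setminus\up S|\le NT\theta$. Each heavy
candidate reduces this number by at least $\theta$. So at most $NT$ heavy
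candidates are returned for each value of $\theta$, and $|S|\le\rho NT$ at all
times.

iv) \emph{A light candidate.} The only hypotheses in $\up Y\setminus\up Y'$ are
heavy elements of $Y$. A light candidate returned by the test is therefore not
covered by $Y$, and adding it to $D$ removes more than half of $\calV_k$.
Consider a run of consecutive outcomes of this kind. During the run, $S$,
$\theta$ and $b$ are fixed and $D$ grows, so each family $\calV_i$ only shrinks
and $k$ never increases. Since $|\calV_k|\le(|\HH|+1)^b$, each value of $k$
lasts for at most $b\log(|\HH|+1)+1$ tests. The run thus has
$O(\lambda NT\log|\HH|)$ tests.

Every run in iv) ends with one of the other outcomes, of which there are at most
$2\rho+\rho NT$. This proves termination and the bound on successes. Finally,
each test has size at most $|S|+d|Y|\le\rho NT+dNT(\log|\HH|+1)$, and
$\rho\le\log|\HH|+1$.
\end{proof}

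\section{Failed Tests in Different Settings}
\label{sec:settings}

\subsection{Sets, Multisets and Sequences}

Fix $n\ge2$ faults. The set hypothesis space (SHS) is ordered by inclusion, the
multiset hypothesis space (MHS) by comparing the number of occurrences of each
fault, and the sequence hypothesis space (SqHS) by the subsequence relation. We
restrict the last two to hypotheses with at most $\ell\ge1$ fault occurrences,
where $\ell$ is known to the strategy. For SHS we put $\ell=n$. A strategy for
one of these families is \emph{output-polynomial} if it solves every diagnosis
with a number of tests bounded by a polynomial in $n$, $\ell$ and $|\Dmin|$.
Constants in the lower bounds below depend on this polynomial.

\begin{theo}\label{theo:settings}
Let $R$ be $n/\log n$ for SHS, $\log\binom{n+\ell}{n}/\log(n+\ell)$ for MHS, and
$\ell\log n/\log(n+\ell)$ for SqHS. In each of these families:
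\begin{itemize}
\item every output-polynomial strategy fails $\Omega(R)$ times for some
  upward-closed diagnosis and some solver;
\item some output-polynomial strategy fails $O(R)$ times for every diagnosis and
  every solver, and uses only coverage tests of size polynomial in $n$, $\ell$
  and $|\Dmin|$.
\end{itemize}
\end{theo}

\begin{proof}
The three spaces have $2^n$, $\binom{n+\ell}{n}$ and $\sum_{i\le\ell}n^i$
elements respectively. In each case $|\HH|\ge n+\ell$ and
$R=\Theta(\log|\HH|/\log(n+\ell))$. A child is obtained by adding one fault
occurrence, so $d\le n\ell$ and $\lambda=\ell+1$.

By Lemma~\ref{lemm:long}, $L_N=|\HH|$ for some $N$ polynomial in $n+\ell$. On
$N$-generated upsets, an output-polynomial strategy makes at most
$s=(n+\ell)^{O(1)}$ tests. By Theorem~\ref{theo:lower}, it fails at least
$\log|\HH|/\log(s+1)=\Omega(R)$ times on one of them. The second statement is
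Theorem~\ref{theo:cs} with $T=n+\ell$.
\end{proof}

\subsection{The Full Trade-Off for Sets}

For SHS, we can follow the ladder length as the number of minimal candidates
grows.

\begin{lemm}\label{lemm:cube}
In SHS, for $1\le N\le n$,
\[
  \sum_{i=0}^N\binom ni\ \le\ L_N\ <\ \binom{n+N+1}{N}.
\]
Hence $\log L_N=\Theta(N\log(2n/N))$ in this range, and $L_N=2^n$ for $N\ge n$.
\end{lemm}

\begin{proof}
The upper bound is Lemma~\ref{lemm:short}. For the lower bound, write sets as
binary strings $y_1\dots y_n$, and let $U_y$ consist of the strings that are
lexicographically at least $y$. These sets are non-empty upsets and form a
chain. The set $U_y$ is generated by $y$ and the strings
$y_1\dots y_{i-1}10\dots0$, where $i$ ranges over the zeros of $y$ that precede
its last one.

The number of non-zero strings with exactly $j$ such zeros is
$\sum_{p=1}^n\binom{p-1}{j}=\binom{n}{j+1}$, where $p$ is the position of the
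last one. Take $U_y$ for the non-zero strings with $j<N$ and for the zero
string. With the empty set, they form an $N$-ladder of the stated length.

The sum is at least $\max(2^N,(n/N)^N)$, and the upper bound is at most
$(3en/N)^N$. This gives the estimate of $\log L_N$. For $N=n$, the sum is
$2^n=|\HH|$.
\end{proof}

\begin{theo}\label{theo:sets}
The following statements hold in SHS.
\begin{enumerate}
\item For every $r\ge1$, one strategy solves every diagnosis within budget
  $(r,\,2r|\Dmin|\,2^{n/r})$. Any strategy that solves all diagnoses with at
  most $n$ minimal candidates within budget $(r,s)$ has $r+s\ge r2^{n/r}/e$.
\item Let $N\ge1$ and $\nu=\min(N,n)$. On diagnoses with at most $N$ minimal
  candidates, every output-polynomial strategy fails
  $\Omega(\nu\log(2n/\nu)/\log n)$ times in the worst case. One
  output-polynomial strategy fails $O(\nu\log(2n/\nu)/\log n)$ times, for all
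  $N$ simultaneously.
\end{enumerate}
\end{theo}

\begin{proof}
The first statement combines Corollary~\ref{coro:size},
Theorem~\ref{theo:main} and $L_n=2^n$. For the second, apply
Theorem~\ref{theo:lower} to $\nu$-generated upsets, on which the strategy makes
$n^{O(1)}$ tests, and apply Theorem~\ref{theo:unknown} with $T=n$. In both cases
Lemma~\ref{lemm:cube} gives the value of $\log L_\nu$. Rounding up costs only a
constant factor, since $L_\nu\ge n$.
\end{proof}

For $N\le n^{1-\varepsilon}$ the bound is $\Theta(N)$, so PLS+r cannot be
improved by more than a constant factor in that range. From $N=n$ onwards,
further minimal candidates cost no further failures. The strategies of
Theorem~\ref{theo:sets} are based on LS, and their tests need not be small.

\section{Related Work}
\label{sec:related}

\subsection{Connection with Diagnosis and Minimal Correction Sets}

Hypothesis spaces, diagnosis tests, coverage tests, PLS and PLS+r are all due to
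\citet{ght23}. They prove correctness and termination of their strategies and
give an exponential example for PLS, but they do not study the number of failed
tests.

In SHS, minimal candidates correspond to the minimal correction sets of an
inconsistent formula. \citet{liffiton08} enumerate these by increasing
cardinality, which takes $O(n)$ unsatisfiable calls. \citet{marques13} give an
algorithm that extracts one such set with a single unsatisfiable call, and
\citet{janota16} study the total number of oracle calls needed to find a minimal
set. Theorem~\ref{theo:settings} improves the linear bound by a logarithmic
factor and shows that no further asymptotic improvement is possible for
strategies that work only through tests.

Algorithms in the tradition of \citet{reiter87} obtain conflicts from failed
tests and then compute their hitting sets. The latter step can be done in
quasi-polynomial time in the input and output \citep{fredman96}, but not in
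polynomial time under the Exponential Time Hypothesis \citep{kobayashi26}. These
results concern a different resource from the one counted here.

\subsection{Connection with Learning and Set Cover}

In the language of \citet{angluin88}, a diagnosis test is a disjointness query
and a coverage test is a superset query. Trade-offs between two kinds of outcome
have been studied for online prediction by \citet{helmbold00}. Their bounds for
a finite class of targets are in terms of the size of the class. In our setting
the targets are the upsets, of which there may be doubly exponentially many in
$n$, and a failure supplies no counterexample. Theorem~\ref{theo:main} shows
that the relevant quantity is the longest chain in the class.

Several of our tools are classical. The counting step in
Theorem~\ref{theo:lower} is the one used for the jar puzzle. Geometrically
decreasing thresholds on the number of newly covered elements come from
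multi-pass algorithms for set cover \citep{cormode10,chakrabarti16}, where the
end of a pass plays the part of a failure. Halving is described by
\citet{littlestone88}, and the use of a few consistent targets in place of all
of them by \citet{bshouty96}. What we add is the ladder length as the measure of
the trade-off, the decomposition in Lemma~\ref{lemm:split} that makes this
measure attainable in every finite space, and the use of two kinds of failure in
CS to keep the tests small.

\section{An Implementation Using SAT}
\label{sec:sat}

Choosing the tests of LS or CS requires gains or weights, which we do not know
how to compute efficiently. In SHS, a SAT-based test solver can enforce an
approximate bound on the weight itself, by the hashing technique of
\citet{stockmeyer83} and \citet{goldwasser86}. In this section, a test is given
by a propositional formula over the $n$ fault variables and auxiliary variables.
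It consists of the hypotheses that extend to a model of the formula. Such a test
need not be a short conjunction of the properties of \citet{ght23}.

\begin{theo}\label{theo:sat}
In SHS, let $1\le c\le n$ be an integer and let $\rho=\lceil n/c\rceil$. There
is a randomised strategy that always returns $\Dmin$ after exactly $\rho$ failed
tests. For every diagnosis and solver, with probability at least $1-2^{-n}$ it
makes at most $16\rho\,2^c|\Dmin|$ successful tests. Each test is a formula
constructed in time polynomial in $n$ and the number of earlier tests.
\end{theo}

\begin{proof}
Start with $S=\emptyset$, and identify sets of faults with vectors over the
two-element field. In phase $j=1,\dots,\rho$, put $m=(\rho-j)c$ and
$\theta=2^m$. For each test, draw $q=24n$ fresh uniformly random affine maps
$A_i:\{0,1\}^n\to\{0,1\}^m$. Test the set $X$ of hypotheses $h$ such that, for
more than half of the indices $i$,
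\[
  \text{there is } g\supseteq h \text{ with } g\notin\up S
  \text{ and } A_i(g)=0 .
\]
Add the returned candidate to $S$, or end the phase if the test fails. Return
$\min S$ after the last phase. A formula for $X$ needs $q$ copies of the
variables of $g$, with $|S|$ clauses and $m$ parity constraints for each, and
one cardinality constraint. It can be built in the stated time.

In the last phase $m=0$ and $X=\HH\setminus\up S$, so the output is always
correct. Every success enlarges $\up S$, so there are at most
$2^n+\rho\le2^{n+1}$ tests.

Fix a test and a hypothesis $h$. For each $i$, the number of suitable $g$ has
mean $w(h)/\theta$, and its variance is at most its mean by pairwise
independence. If $w(h)\ge4\theta$, then some $g$ exists with probability at
least $3/4$, by Chebyshev's inequality. If $w(h)\le\theta/4$, then some $g$
exists with probability at most $1/4$. In either case, by Hoeffding's
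inequality, the majority vote errs with probability at most $e^{-q/8}=e^{-3n}$.
By a union bound over hypotheses and tests, except with probability
$2^{2n+1}e^{-3n}\le2^{-n}$, every test satisfies
\[
  \{h\mid w(h)\ge4\theta\}\ \subseteq\ X\ \subseteq\ \{h\mid w(h)>\theta/4\}.
\]

Assume that it does. At the start of each phase, every candidate has weight at
most $4\cdot2^c\theta$. This is trivial for the first phase and follows from the
preceding failure for the others. Hence
$|\up\Delta\setminus\up S|\le4\cdot2^c\theta\,|\Dmin|$. Each success reduces
this number by more than $\theta/4$, so the phase has at most
$16\cdot2^c|\Dmin|$ successes.
\end{proof}

With $c=\lceil\log n\rceil$, this strategy fails at most $\lceil n/\log n\rceil$
times and, with high probability, runs in output-polynomial time apart from the
work of the solver. The number of failures is optimal within a constant factor,
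by the randomised part of Theorem~\ref{theo:lower} and $L_n=2^n$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

In a finite hypothesis space, computing the minimal diagnosis with few failed
tests costs the same as the jar puzzle on the longest ladder, up to a factor
proportional to the number of minimal candidates. PLS is the strategy with one
jar. For sets over $n$ faults, $r$ failures bring its $2^n$ tests down to about
$2^{n/r}$ per minimal candidate, and $\Theta(n/\log n)$ failures are necessary
and sufficient for an output-polynomial number of tests.

These results count tests. A strategy that fails rarely asks the solver to prove
more at each failure, and whether this saves time on real models is an
experimental question that we have not examined. Two theoretical questions also
remain. We do not know whether $O(n/\log n)$ failures can be achieved by a
strategy that runs in output-polynomial time and uses only conjunctions of
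properties. Our lower bound applies to solvers that return conflicts as long as
they may return the tested set itself, but it does not cover solvers whose
conflicts are guaranteed to be irreducible. It would be useful to know how many
failures that guarantee can save.

\begin{thebibliography}{99}

\bibitem[Angluin(1988)]{angluin88}
Angluin, D. (1988). Queries and concept learning.
\emph{Machine Learning}, 2(4), 319--342.

\bibitem[Bshouty et~al.(1996)]{bshouty96}
Bshouty, N.~H., Cleve, R., Gavald\`a, R., Kannan, S., and Tamon, C. (1996).
Oracles and queries that are sufficient for exact learning.
\emph{Journal of Computer and System Sciences}, 52(3), 421--433.

\bibitem[Chakrabarti and Wirth(2016)]{chakrabarti16}
Chakrabarti, A., and Wirth, A. (2016). Incidence geometries and the pass
complexity of semi-streaming set cover. In \emph{Proceedings of SODA}.

\bibitem[Cormode et~al.(2010)]{cormode10}
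Cormode, G., Karloff, H., and Wirth, A. (2010). Set cover algorithms for very
large datasets. In \emph{Proceedings of CIKM}.

\bibitem[de~Kleer and Williams(1987)]{dekleer87}
de~Kleer, J., and Williams, B.~C. (1987). Diagnosing multiple faults.
\emph{Artificial Intelligence}, 32(1), 97--130.

\bibitem[Fredman and Khachiyan(1996)]{fredman96}
Fredman, M.~L., and Khachiyan, L. (1996). On the complexity of dualization of
monotone disjunctive normal forms. \emph{Journal of Algorithms}, 21(3),
618--628.

\bibitem[Goldwasser and Sipser(1986)]{goldwasser86}
Goldwasser, S., and Sipser, M. (1986). Private coins versus public coins in
interactive proof systems. In \emph{Proceedings of STOC}.

\bibitem[Grastien et~al.(2023)]{ght23}
Grastien, A., Haslum, P., and Thi\'ebaux, S. (2023). A more general theory of
diagnosis from first principles. arXiv:2309.16180.

\bibitem[Helmbold et~al.(2000)]{helmbold00}
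Helmbold, D.~P., Littlestone, N., and Long, P.~M. (2000). Apple tasting.
\emph{Information and Computation}, 161(2), 85--139.

\bibitem[Janota and Marques-Silva(2016)]{janota16}
Janota, M., and Marques-Silva, J. (2016). On the query complexity of selecting
minimal sets for monotone predicates. \emph{Artificial Intelligence}, 233,
73--83.

\bibitem[Kleinberg and Tardos(2006)]{kleinberg06}
Kleinberg, J., and Tardos, \'E. (2006). \emph{Algorithm Design}. Addison-Wesley.

\bibitem[Kobayashi et~al.(2026)]{kobayashi26}
Kobayashi, Y., Kurita, K., and Wasa, K. (2026). An ETH-based quasipolynomial
lower bound for Dualization. arXiv:2610.11473.

\bibitem[Liffiton and Sakallah(2008)]{liffiton08}
Liffiton, M.~H., and Sakallah, K.~A. (2008). Algorithms for computing minimal
unsatisfiable subsets of constraints. \emph{Journal of Automated Reasoning},
40(1), 1--33.

\bibitem[Littlestone(1988)]{littlestone88}
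Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A
new linear-threshold algorithm. \emph{Machine Learning}, 2(4), 285--318.

\bibitem[Marques-Silva et~al.(2013)]{marques13}
Marques-Silva, J., Heras, F., Janota, M., Previti, A., and Belov, A. (2013). On
computing minimal correction subsets. In \emph{Proceedings of IJCAI}.

\bibitem[Reiter(1987)]{reiter87}
Reiter, R. (1987). A theory of diagnosis from first principles.
\emph{Artificial Intelligence}, 32(1), 57--95.

\bibitem[Sethi and Ullman(1970)]{sethi70}
Sethi, R., and Ullman, J.~D. (1970). The generation of optimal code for
arithmetic expressions. \emph{Journal of the ACM}, 17(4), 715--728.

\bibitem[Stockmeyer(1983)]{stockmeyer83}
Stockmeyer, L. (1983). The complexity of approximate counting. In
\emph{Proceedings of STOC}.

\end{thebibliography}

\end{document}
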